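# A Dichotomy for PAC Learning under Many Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for probably approximately correct constrained (PACC) learning are obtained one constraint at a time and joined by a union bound. The number of samples they ask of *each* constraint therefore grows with the number $q$ of constraints. We determine when this growth is necessary. For every PAC learnable class with finitely many labels and every finite language of pointwise constraints, the optimal sample size is either bounded in $q$ or of order $\log q$, and a Helly number decides which. In the worst case over classes, we find the minimax sample complexity of each language up to constant factors. The logarithm can be removed exactly when the associated constraint satisfaction problem has finite duality. In particular, exact invariance pays for the union bound under every learner, whereas invariance up to a tolerance does not. Finally, we use the Borsuk–Ulam theorem to exhibit a problem that needs order $\log q$ samples when its constraints share data, but a bounded number when they are sampled independently.

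## 1 Introduction

Requirements on learned models tend to come in large families. A fair classifier may have to be invariant to every combination of protected attributes, on every subpopulation of interest. The number of constraints then grows combinatorially, while the data available for each does not.

Chamon and Ribeiro [1] introduced PACC learning to study such problems and showed that empirical constrained risk minimization (ECRM) learns every PAC learnable class. The sample size in their Theorem 1 does not involve the number of constraints. Its proof, however, incurs a failure probability $\delta$ for each of them, so for $q$ pointwise constraints it yields $\log(q/\delta)$ in place of $\log(1/\delta)$. Is this term due to the proof, to ECRM, or to the problem? In other words, *can a fixed number of samples per constraint support arbitrarily many constraints?*

We answer this question in three steps. First, we characterize the pairs of a class and a constraint language for which it can, and show that all other pairs need order $\log q$ samples (Theorem 1). We then obtain matching minimax bounds for every language and identify the dividing line with a classical, decidable property of constraint satisfaction problems (Theorem 2). These bounds also show that ECRM never avoids the logarithm in the worst case. Finally, we show that for a fixed class, the answer can depend on whether the constraints are evaluated on the same data (Theorem 3).

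## 2 Related work

The theory of [1] has been extended to non-convex losses [2], to two-sided optimality guarantees under pointwise constraints [3], and to universal classes [4]. These works study duality and approximation rather than the optimal dependence on $q$. For finite dimensional convex programs, scenario theory provides guarantees that do not depend on the number of constraints [5].

The closest results come from robust learning, where one example imposes a label on arbitrarily many points. Every VC class is improperly learnable in this setting [6], and the optimal rate was recently obtained by bagging [7, 8]. For binary labels, this settles feasibility for constraints of the form $\phi(x)=y$. It does not cover constraints that couple several predictions, since a majority vote can break an invariance that almost all voters respect. Nor does it cover a separate objective. The statistical core of our upper bound (Lemma 1) is the binomial bagging argument of Hanneke and Shaeiri [8], with the martingale bound of [9]. Rounding a vote by a Helly property comes from the study of proper learning in [10] and is also used in [8].

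Finite duality was characterized by Larose, Loten, and Tardif [11], and one of our hard instances is built on a construction of theirs. The coupon collector arguments follow [10, 12]. The positive half of Theorem 3 adapts the majority-of-three analysis in [13]. To our knowledge, the two dichotomies, the link between sample complexity and finite duality, and the separation between sampling models are new.

## 3 Learning under Pointwise Constraints

Let $\mathcal Y$ be a finite set of labels. A *language* $\Gamma$ is a finite set of non-empty relations on $\mathcal Y$, of arities at most $r$, at least one of which excludes some tuple. A *requirement* $z=(R,x_1,\dots,x_{r'})$, with $R\in\Gamma$ and $x_i\in\mathcal X$, is satisfied by $\phi:\mathcal X\to\mathcal Y$ if $(\phi(x_1),\dots,\phi(x_{r'}))\in R$. A *pin* is a condition $\phi(x)=a$, whether or not $\Gamma$ can express it.

Given a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, a distribution $\mathfrak D_0$ over data pairs, and distributions $\mathfrak D_1,\dots,\mathfrak D_q$ over requirements, consider

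$$
\begin{aligned}
P^\star=\inf_{\phi\in\mathcal H}\quad & L(\phi):=\Pr_{(x,y)\sim\mathfrak D_0}[\phi(x)\neq y]\\
\text{subject to}\quad & \phi\text{ satisfies }z\quad \mathfrak D_j\text{-a.e.},\qquad j=1,\dots,q .
\end{aligned}
\tag{P-CSL}
$$

We assume that (P-CSL) is feasible and make the usual measurability assumptions. Write $V_j(\phi)$ for the probability that $\phi$ violates $z\sim\mathfrak D_j$. Three examples will guide the discussion.

**Loss thresholds.** The pointwise constraints $\ell_j(\phi(x),y)\le c_j$ of [1] restrict one prediction at a time. They are given by unary relations.

**Exact invariance.** Counterfactual fairness is modeled in [1, Eq. (1)] by bounding a divergence between $\phi(x)$ and $\phi(\rho(x))$, for a transformation $\rho$. With zero tolerance, this is the equality relation.

**Invariance up to a tolerance.** For scores in $\mathcal Y=\{0,\dots,K\}$, we may ask only that $|\phi(x)-\phi(\rho(x))|\le1$. Call this language $\Gamma_K$.

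## 4 PACC Learning with Many Constraints

### 4.1 From one constraint to many

The learner receives $N_0$ samples from $\mathfrak D_0$ and, independently, $N$ i.i.d. *rows* $\mathbf z=(z_1,\dots,z_q)$ with $z_j\sim\mathfrak D_j$. The entries of a row may be dependent, as they are when all constraints are evaluated on the same individual. The union bound in [1] allows for any such dependence.

**Definition 1 (Sample complexity per constraint).** $N_{\mathcal H,\Gamma}(q,\epsilon_0,\epsilon,\delta)$ is the least $N$ such that, for some $N_0$, some learner returns $\phi:\mathcal X\to\mathcal Y$ satisfying

$$
L(\phi)\le P^\star+\epsilon_0\qquad\text{and}\qquad \max_j V_j(\phi)\le\epsilon
$$

with probability at least $1-\delta$, for every feasible (P-CSL) and every joint law of the row. We write $N^\perp_{\mathcal H,\Gamma}\le N_{\mathcal H,\Gamma}$ for the same quantity when the entries of a row are independent.

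Learners may be randomized and improper, but they return one deterministic predictor. All our lower bounds hold even if $\mathfrak D_0$ is known.

The *dimension* of $\mathcal H$ is the VC dimension of the graphs of its members, viewed as subsets of $\mathcal X\times\mathcal Y$. For two labels, it is the usual VC dimension. Suppose it is at most $d$, with $d\ge1$. By Sauer's lemma, the number of violation patterns of $\mathcal H$ on $m\ge d$ requirements and pins is at most

$$
\Pi(m)=(\kappa m/d)^d,\qquad \kappa=er|\mathcal Y|. \tag{1}
$$

ECRM minimizes the empirical risk over the members of $\mathcal H$ that satisfy all sampled requirements. The $\epsilon$-net theorem [14] and a union bound show that it succeeds with

$$
N=O_\Gamma\!\left(\frac{d\log(1/\epsilon)+\log(q/\delta)}{\epsilon}\right). \tag{2}
$$

### 4.2 The union bound is either tight or unnecessary

Whether (2) can be improved depends on whether local consistency with $\mathcal H$ implies global consistency.

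**Definition 2 (Helly number).** $k(\mathcal H,\Gamma)$ is the least $k\ge1$ with the following property, or $\infty$ if there is none. Let $\mathcal O$ be a finite set of requirements and pins. If every subset of $\mathcal O$ of size at most $k$ is satisfied by a member of $\mathcal H$, then $\mathcal O$ is satisfied by some function $\mathcal X\to\mathcal Y$.

Note that this last function need not belong to $\mathcal H$.

**Theorem 1.** *Let $\mathcal H$ have dimension at most $d<\infty$ and let $k=k(\mathcal H,\Gamma)$.*

*(i) If $k<\infty$, then for an absolute constant $C$ and every $q$,*

$$
N_{\mathcal H,\Gamma}\le\frac{Ck}{\epsilon}\left(d\log\frac{kr|\mathcal Y|}{\epsilon_0}+\log\frac1\delta\right). \tag{3}
$$

*It suffices that $N_0\ge Ck^2(d\log|\mathcal Y|+\log(1/\delta))/\epsilon_0^2$.*

*(ii) If $k=\infty$, there are $c,q_0>0$, depending on $\mathcal H$ and $\Gamma$, such that*

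$$
N_{\mathcal H,\Gamma}\ge \frac{c\log q}{\epsilon}\qquad\text{for all } q\ge q_0 \text{ and } \epsilon_0,\epsilon,\delta\le c .
$$

*Proof.* See Appendix A. ∎

Together with (2), Theorem 1 rules out intermediate growth rates such as $\log\log q$. The criterion involves both the class and the language. For instance, take two labels and the relation $\neq$. The thresholds on the line that satisfy a given requirement or pin form an interval, so $k\le2$ for thresholds. For half-planes through the origin, long odd cycles of nearly antipodal points give $k=\infty$.

### 4.3 The minimax rate of a language

Let $k(\Gamma)$ be the supremum of the sizes of minimal unsatisfiable sets of requirements and pins, over all domains $\mathcal X$. Clearly, $k(\mathcal H,\Gamma)\le k(\Gamma)$.

The condition $k(\Gamma)<\infty$ says that $\Gamma$, with pins added, has *finite duality*. It is equivalent to first-order definability of the constraint satisfaction problem and can be decided in polynomial time [11, Thms. 2.5 and 6.2]. It also has a voting interpretation [11, Lemma 4.2]. Namely, $k(\Gamma)\le k$ if and only if some rule $\mathcal Y^{k+1}\to\mathcal Y$ preserves every requirement and pin that at most one of $k+1$ voters violates.

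**Theorem 2.** *For every language $\Gamma$ there is $c>0$ such that, for all $d,q\ge1$, $\epsilon\le\epsilon_0\le c$, and $\delta\le c$,*

$$
\sup_{\dim\mathcal H\le d}N_{\mathcal H,\Gamma}\ \asymp\ \sup_{\dim\mathcal H\le d}N^\perp_{\mathcal H,\Gamma}\ \asymp\
\begin{cases}
\dfrac{d\log(1/\epsilon_0)+\log(1/\delta)}{\epsilon}, & k(\Gamma)<\infty,\\[3mm]
\dfrac{d\log(1/\epsilon)+\log(q/\delta)}{\epsilon}, & k(\Gamma)=\infty,
\end{cases}
$$

*with constants depending only on $\Gamma$. If the learner must return a member of $\mathcal H$, the second rate holds for every $\Gamma$.*

*Proof.* See Appendix B. ∎

Thus, the sample size in [1, Thm. 1] needs a $\log q$ term. The dichotomy is also visible with a single constraint. For fixed $\epsilon_0$, languages with finite duality admit the optimal rate $(d+\log(1/\delta))/\epsilon$ of realizable PAC learning [15]. For all other languages, no learner improves on ECRM by more than a constant factor.

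We can now classify the examples of Sec. 3.

- **Loss thresholds** have $k(\Gamma)\le|\mathcal Y|$, since a contradiction arises at one point and needs at most one condition per label.
- **Exact invariance** has $k(\Gamma)=\infty$, since a chain of equalities between two different pins is minimally unsatisfiable.
- **Invariance up to a tolerance** has $k(\Gamma_K)=K+1$. By Lipschitz extension on graphs, a set is unsatisfiable exactly when two pins with labels $a,b$ are joined by a path of length less than $|a-b|$.

A tolerance therefore removes the dependence on $q$. Its price is linear in $K$, up to a logarithm.

**Proposition 1.** *Let $K\ge4$, $\epsilon\le1/80$, $\epsilon_0<1/2$, and $\delta<1/4$. For an absolute $c>0$, some class of dimension at most $d$ satisfies, already for $q=1$,*

$$
N_{\mathcal H,\Gamma_K}\ge \frac{c\,d}{\epsilon}\min\{K,\log(1/\epsilon)\}.
$$

*Proof.* See Appendix C. ∎

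In particular, the leading factor $k$ in (3) cannot be replaced by a smaller power of $k$.

### 4.4 Sharing samples can be costly

In Theorem 2, dependence within a row makes no difference. For an individual class, it can change the order of growth.

**Theorem 3.** *Let $\mathcal X$ be the unit sphere of $\mathbb R^4$, $\mathcal Y=\{0,1\}^2$, and $\Gamma=\{\neq\}$. Let $\mathcal H$ consist of the classifiers that output $11$ on a closed hemisphere and $00$ elsewhere. For fixed, sufficiently small $\epsilon_0,\epsilon,\delta$,*

$$
N_{\mathcal H,\Gamma}=\Theta(\log q)\qquad\text{and}\qquad N^\perp_{\mathcal H,\Gamma}=O(1)\qquad\text{as } q\to\infty .
$$

*Proof.* See Appendix D. ∎

The two settings have the same marginal distributions and the same success criterion. They differ only in how the samples of different constraints are coupled.

## 5 A Learner for Arbitrarily Many Constraints

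We now describe the learner behind (3). For each subclass $\mathcal G\subseteq\mathcal H$, fix a *selection rule*. It maps each finite set of requirements that is satisfiable in $\mathcal G$ to a member of $\mathcal G$ satisfying it.

Given $N=2n$ rows that are satisfiable in $\mathcal G$, draw $t$ uniformly from $\{n,\dots,2n-1\}$. Keep each of the first $t$ rows independently with probability $1/2$ and apply the selection rule to the rows kept. Call the law of the result $Q^{\mathcal G}$. For a distribution $Q$ over hypotheses, let $Q(z)$ be the probability that $h\sim Q$ violates $z$.

> **Algorithm 1**
> 1. Let $\hat\Delta(h,h')$ be the fraction of the $N_0$ objective samples on which $h$ and $h'$ disagree. Cover $\mathcal H$ by the closed $\hat\Delta$-balls of radius $\eta=\epsilon_0/(8k)$ around a maximal $\eta$-separated set.
> 2. Compute an ECRM solution $\hat h$ and choose a ball $\mathcal G$ containing it.
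> 3. Return a predictor satisfying every requirement and pin $z$ with $Q^{\mathcal G}(z)\le1/(2k)$.

The Helly property makes step 3 possible, and the restriction to a small ball keeps that step from damaging the objective. The output in fact satisfies *all* entries of a fresh row simultaneously with probability $1-\epsilon$. We make no claim of computational efficiency.

## 6 Conclusion

The union bound over pointwise constraints can be removed from PACC learning exactly when a Helly number is finite, and it has the right order in $q$ otherwise. Uniformly over classes, this criterion becomes finite duality. Our characterization of individual classes allows arbitrary dependence between constraints. Theorem 3 shows that independent sampling calls for a different one, which we leave open. We have also not treated average constraints or infinite label sets.

## Broader Impact

Two similar formulations of a fairness requirement can have different data needs. A guarantee for each of many subpopulations may be attainable with a tolerance and unattainable without one. Since our lower bounds are worst-case, they need not describe any particular dataset.

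## A Proof of Theorem 1

We first control the distribution $Q^{\mathcal G}$ and then round it to obtain (i). For (ii), we turn a failure of the Helly property into a hard instance of polynomial size.

### A.1 The bagging bound

The following lemma is a variant of the results in [8, 9]. We include its proof because $\mathcal G$ need not contain a feasible hypothesis.

**Lemma 1.** *Fix $\mathcal G\subseteq\mathcal H$ and $\theta\in(0,1)$. With probability at least $1-\delta$, either the $N=2n$ rows are not satisfiable in $\mathcal G$, or a fresh row $\mathbf z$ satisfies*

$$
\Pr_{\mathbf z}\Big[\max_{z\in\mathbf z}Q^{\mathcal G}(z)>\theta\Big]\le C\,\frac{d\log(\kappa/\theta)+\log(1/\delta)}{\theta N}.
$$

*Proof.* Throughout, "satisfiable" means satisfiable in $\mathcal G$. For a satisfiable list $S$ of rows, let $Q_S$ be the law of the hypothesis selected on a uniformly random sublist. Define

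$$
\psi(S,\mathbf z)=\max_{z\in\mathbf z}\,\big(Q_S(z)-\theta/2\big)_+\in[0,1].
$$

This quantity does not depend on the order of $S$.

**Leave-one-out bound.** Let $S=(\mathbf z_1,\dots,\mathbf z_t)$ be satisfiable and let $S_{-i}$ omit its $i$-th row. We claim that

$$
\sum_{i}\psi(S_{-i},\mathbf z_i)\le M:=3d\ln(3\kappa/\theta). \tag{4}
$$

Let $F$ index the positive terms, let $m=|F|$, and let $\zeta_i\in\mathbf z_i$ attain the maximum for $i\in F$. We may assume $m\ge d$.

Draw a uniform subset $I\subseteq[t]$ and let $W$ be the set of $i\in F$ for which the hypothesis selected on $I$ violates $\zeta_i$. Then $W\cap I=\emptyset$, so $\Pr[W=w]\le2^{-|w|}$. Since $W$ takes at most $\Pi(m)$ values,

$$
2^{\mathbb E|W|}\le\mathbb E\,2^{|W|}\le\Pi(m). \tag{5}
$$

Moreover, $\Pr[i\in W]=Q_{S_{-i}}(\zeta_i)/2$. With $u=m/d$, the sum in (4) therefore equals

$$
2\,\mathbb E|W|-\theta m/2\le d\,\big(3\ln(\kappa u)-\theta u/2\big)\le M .
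$$

**Concentration.** Let $S_t$ be the first $t$ rows. For $n\le t<2n$, let $\xi_t=\psi(S_t,\mathbf z_{t+1})$ if $S_t$ is satisfiable, and $\xi_t=0$ otherwise. Let $\xi'_t=\xi_t$ if $S_{t+1}$ is satisfiable, and $\xi_t'=0$ otherwise. The two sequences differ at most once, so $\sum\xi_t\le1+\sum\xi_t'$.

Condition on the multiset of the first $t+1$ rows and on all later rows. This determines $\xi'_u$ for $u>t$, while exchangeability and (4) bound the conditional mean of $\xi_t'$ by $M/n$. Apply $e^x\le1+2x$, valid on $[0,1]$, successively for $t=n,n+1,\dots$ to get

$$
\mathbb E\,e^{\sum\xi_t}\le e\,(1+2M/n)^n\le e^{1+2M}.
$$

Next, let $\bar\xi_t=\mathbb E[\xi_t\mid S_t]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, conditioning forward in time gives $\mathbb E\exp\sum(\bar\xi_t/2-\xi_t)\le1$. By Cauchy–Schwarz, $\mathbb E\exp(\sum\bar\xi_t/4)\le e^{M+1/2}$. Hence, with probability at least $1-\delta$,

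$$
\sum_t\bar\xi_t\le4\big(M+1/2+\ln(1/\delta)\big).
$$

If $S_N$ is satisfiable, then $Q^{\mathcal G}=n^{-1}\sum_tQ_{S_t}$. Convexity gives

$$
\mathbb E_{\mathbf z}\max_{z\in\mathbf z}\big(Q^{\mathcal G}(z)-\theta/2\big)_+\le \frac1n\sum_t\bar\xi_t ,
$$

and Markov's inequality concludes the proof. ∎

### A.2 The upper bound

Set $\theta=1/(2k)$ and let $Q=Q^{\mathcal G}$ for the ball chosen by Algorithm 1.

**Rounding.** The finitely many hypotheses in the support of $Q$ split $\mathcal X$ into finitely many cells, on each of which all of them are constant. Pick one representative per cell. Let $\mathcal O$ contain all requirements and pins on representatives with $Q(z)\le\theta$.

Since $k\theta<1$, any $k$ members of $\mathcal O$ are satisfied by a hypothesis in the support. Some function therefore satisfies $\mathcal O$. Extend its values on the representatives to a function $\phi$ that is constant on cells. Replacing points by representatives changes neither $Q(z)$ nor whether $\phi$ satisfies $z$, so $\phi$ is a valid output for step 3.

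**Near-optimality.** Let $\Delta(h,h')=\Pr_{\mathfrak D_0}[h(x)\ne h'(x)]$. By Sauer's lemma, the error sets and the pairwise disagreement sets of $\mathcal H$ have VC dimension $O(d\log|\mathcal Y|)$. Uniform convergence [14] shows that, with probability $1-\delta/2$, both $L$ and $\Delta$ are uniformly within $\eta$ of their empirical versions.

Each feasible hypothesis satisfies the sample almost surely, so $L(\hat h)\le P^\star+2\eta$. Also, $\Delta(h,\hat h)\le3\eta$ for every $h\in\mathcal G$. If $\phi(x)\neq\hat h(x)$, then the pin with label $\hat h(x)$ at $x$ has $Q(z)>\theta$. Markov's inequality gives $\Delta(\phi,\hat h)\le3\eta/\theta=6k\eta$. Hence $L(\phi)\le P^\star+8k\eta=P^\star+\epsilon_0$.

**Feasibility.** Apply Haussler's packing bound [16] to the graphs, under the product of the empirical measure on $\mathcal X$ and the uniform measure on $\mathcal Y$. The number $n_B$ of balls satisfies

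$$
\log n_B=O\big(d\log(k|\mathcal Y|/\epsilon_0)\big).
$$

The balls are independent of the rows, so we may apply Lemma 1 to each of them with failure probability $\delta/(2n_B)$. The rows are satisfiable in the chosen ball because it contains $\hat h$. For $N$ as in (3), $\phi$ therefore violates some entry of a fresh row with probability at most $\epsilon$. This proves (i).

### A.3 The lower bound

*Anchors* are distinct points $\bar a$ indexed by some of the labels $a$. A function is *anchored* if it maps each $\bar a$ to $a$.

**Lemma 2.** *If $k(\mathcal H,\Gamma)=\infty$, there are constants $J,\beta$ with the following property. For every $n\ge2$ there exist anchors, anchored $h_1,\dots,h_n\in\mathcal H$, a requirement $z_0$ that they all satisfy, and a set $\mathcal O$ of at most $n^\beta$ requirements such that:*

1. *no anchored function satisfies $\mathcal O$;*
2. *each $z\in\mathcal O$ is violated by $h_s$ for at most $J$ indices $s$.*

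*Proof.* **Spreading the violations.** Fix a small $\theta>0$. For arbitrarily large $k$, there is a finite unsatisfiable set $\mathcal O_1$ of requirements and pins whose subsets of size at most $k$ are satisfiable in $\mathcal H$.

The violation sets of $\mathcal H$ have finite VC dimension by (1). For $k$ large enough, every distribution on $\mathcal O_1$ thus has a $\theta$-net of size at most $k$. A hypothesis satisfying the net violates mass at most $\theta$. The minimax theorem yields a finitely supported $Q$ on $\mathcal H$ with $Q(z)\le\theta$ for all $z\in\mathcal O_1$.

**Replacing pins by anchors.** As $\theta<1/2$, no point is pinned to two labels. For each label $a$ used by a pin, let $\bar a$ be one point pinned to $a$. Let $\pi$ send every point pinned to $a$ to $\bar a$ and fix the other points. Delete the pins and apply $\pi$ to the remaining requirements to get $\mathcal O_2$.

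If an anchored $\phi$ satisfied $\mathcal O_2$, then $\phi\circ\pi$ would satisfy $\mathcal O_1$. So property 1 holds, and in particular we can choose some $z_0\in\mathcal O_2$. A union bound gives $Q(z)\le(2r+1)\theta$ on $\mathcal O_2$. Condition $Q$ on being anchored and satisfying $z_0$, an event of probability at least $1/2$ for small $\theta$. Then $\max_{z\in\mathcal O_2}Q(z)\le(4r+2)\theta$, which is as small as we like.

**Bounding the number of violators.** The dual sets $\{h\in\mathcal H:h\text{ violates }z\}$, indexed by requirements and pins, have VC dimension at most some finite $d^*\ge1$ [17]. Given a large integer $m$, carry out the previous steps so that $Q(z)\le m^{-1/2}$ on $\mathcal O_2$.

By uniform convergence for the dual sets, there is a list of $m$ hypotheses from the support of $Q$ in which each $z\in\mathcal O_2$ is violated by a fraction at most $C'm^{-1/2}$. Here $C'$ depends only on $d^*$. There are at most $(m+1)^{d^*}$ distinct violator sets on this list.

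Draw $h_1,\dots,h_n$ independently and uniformly from the list, and set $J=2d^*$. The probability that some $z\in\mathcal O_2$ has more than $J$ violators is at most

$$
(m+1)^{d^*}\big(nC'm^{-1/2}\big)^{2d^*+1}.
$$

This tends to zero as $m\to\infty$, so property 2 can be achieved.

**Bounding the size.** The vector $(h_1(x),\dots,h_n(x))$ is determined by the violator sets of the $|\mathcal Y|$ pins at $x$. It therefore takes at most $(n+1)^{d^*|\mathcal Y|}$ values. Replace each point in $\mathcal O_2$ by a fixed representative with the same vector. Distinct anchors have distinct vectors, and we let them represent themselves.

Violator sets are unchanged, and property 1 is preserved by the same composition argument as before. The resulting set $\mathcal O$ has at most $|\Gamma|(n+1)^{rd^*|\mathcal Y|}$ elements. ∎

To prove (ii), apply Lemma 2 with $n=\lfloor q^{1/\beta}\rfloor$. Let $T_z\subseteq[n]$ index the violators of $z\in\mathcal O$. Draw a hidden index $s$ uniformly from $[n]$ and let $\alpha=2^{J+1}\epsilon\le1$.

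Each row is *active* with probability $\alpha$. An active row draws a uniform subset $W\subseteq[n]\setminus\{s\}$, and an inactive row takes $W=\emptyset$. There is one constraint for each $z\in\mathcal O$. Its entry is $z$ if $T_z\subseteq W$, and $z_0$ otherwise. Any remaining constraints always have entry $z_0$. Thus $h_s$ is feasible.

Let $\mathfrak D_0$ be uniform on the pairs $(\bar a,a)$, or arbitrary if there are no anchors. For $\epsilon_0<1/|\mathcal Y|$, a successful output is anchored, and so it violates some requirement of $\mathcal O$. Let $z$ be the first one in a fixed order. If $s\notin T_z$, the corresponding constraint is violated with probability at least $\alpha2^{-J}=2\epsilon$. Success therefore requires $s\in T_z$.

Reveal the activity indicators and the sets $W$ to the learner. The posterior of $s$ is uniform on the set $U$ of indices that appear in no $W$. Hence the conditional probability of success is at most $J/|U|$.

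Suppose $N\le(\log_2n)/(8\alpha)$. By Markov's inequality, at most $\frac12\log_2n$ rows are active with probability at least $3/4$. Given such a number of active rows, $|U|-1$ is binomial with $n-1$ trials and parameter $p\ge n^{-1/2}$, so $\mathbb E[1/|U|]\le1/(np)\le n^{-1/2}$. The probability of success is thus at most $1/4+J/\sqrt n$, which is below $1/2$ for large $q$. ∎

## B Proof of Theorem 2

The upper bounds are (2) and (3). For the lower bounds, we use independent sampling only. We first prove a general statistical lemma and then apply it to two constructions.

### B.1 Hiding a layer

A *gadget* of length $n$ and width $w$ has a domain with one anchor for every label and consists of:

- anchored functions $g_1,\dots,g_n$ forming a class of dimension at most one;
- non-empty *layers* $\Lambda_1,\dots,\Lambda_n$, each of at most $w$ requirements, such that $g_s$ satisfies $\Lambda_t$ whenever $t\ne s$.

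Glue $d$ copies along their anchors. Let $\mathcal H$ consist of the functions $h_{\mathbf s}$, $\mathbf s\in[n]^d$, that equal $g_{s_i}$ on copy $i$. A shattered set involves no anchor and has at most one element per copy, so $\mathcal H$ has dimension at most $d$. Since relations are non-empty, some requirement $z_0$ on the anchors is satisfied by all of $\mathcal H$.

Call a distribution $\mathfrak D_0$ *forcing* if all $h_{\mathbf s}$ have the same risk and every permitted output within $\epsilon_0$ of that risk violates at least $d/2$ of the $dn$ layers.

**Lemma 3.** *Suppose a forcing $\mathfrak D_0$ exists, $\epsilon\le1/(16w)$, and $\delta\le1/2$. Any successful learner has:*

*(a) $N\ge d\ln n/(32w\epsilon)$ if $2500\le n\le1/(8w\epsilon)$;*

*(b) $N\ge\ln n/(32w\epsilon)$ if $d=1$ and $2500\le n\le q$;*

*(c) $N\ge\ln(1/(2\delta))/(16w\epsilon)$ if $d=1$ and $n=2$.*

*Proof.* Let $p=8w\epsilon/d\le1/2$ and draw $\mathbf s$ uniformly. Call the layers $(i,s_i)$ *hidden*.

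In (a) and (c), $\mathfrak D_1$ picks each non-hidden layer with probability $p$ and returns a uniform requirement from it. In (b), for each $t\neq s_1$, $\mathfrak D_t$ picks layer $t$ with probability $p$ and does the same. All remaining mass, including that of the other constraints, is on $z_0$. Then $h_{\mathbf s}$ is feasible.

Reveal which layer produced each sample, and let $U_i$ be the set of layers of copy $i$ that were never picked. The likelihood is constant on $\prod_iU_i$ and zero elsewhere. The posterior of $\mathbf s$ is therefore uniform on this product.

For (a) and (b), suppose $N\le\ln n/(4p)$. A non-hidden layer is missed with probability $(1-p)^N\ge e^{-2pN}\ge n^{-1/2}$. These events are pairwise non-positively correlated. Hence $|U_i|-1$ has mean $\mu\ge(n-1)/\sqrt n>48$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr[|U_i|\le\mu/2]\le4/\mu$.

Let $T$ be the first $\lceil d/2\rceil$ layers violated by the output. If there are fewer, the learner has failed and we set $T=\emptyset$. Let $Y$ count the hidden layers in $T$. Each copy contributes at most one. When $|U_i|>\mu/2$, each layer of copy $i$ is hidden with posterior probability at most $2/\mu$. Thus

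$$
\mathbb EY\le 4d/\mu+2d/\mu,\qquad\text{so}\qquad \Pr[Y\ge d/4]\le24/\mu<1/2 .
$$

If $T\neq\emptyset$ and $Y<d/4$, the output violates more than $d/4$ non-hidden layers. Some constraint then has violation probability greater than $(d/4)(p/w)=2\epsilon$. So the learner succeeds with probability less than $1/2$.

For (c), no layer is picked with probability at least $e^{-2pN}$. Given this event, the learner fails with probability at least $1/2$. Hence $\delta\ge e^{-2pN}/2$. ∎

### B.2 A gadget for every language

Some $R\in\Gamma$ is neither empty nor full. There is thus a tuple of $R$ that leaves $R$ when one entry is changed from some label $a$ to some label $b$.

Take new points $x_1,\dots,x_n$. Let $\Lambda_t$ be the single requirement that places $x_t$ in that entry and the corresponding anchors in the others. Let $g_s(x_t)=b$ if $t=s$, and $g_s(x_t)=a$ otherwise. This is a gadget of width one.

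Let $\sigma=1/(2|\mathcal Y|+1)$. Give each correctly labeled anchor $\mathfrak D_0$-mass $2\sigma$, and spread mass $\sigma$ evenly over the $dn$ other points, all labeled $b$. Every $h_{\mathbf s}$ has risk $\sigma(1-1/n)$. If $\epsilon_0\le\sigma/(2n)$, a near-optimal output is anchored and gives the label $b$ to at least $d/2$ of the other points. So $\mathfrak D_0$ is forcing.

Use Lemma 3(a) with $n=\lfloor\sigma/(8\epsilon_0)\rfloor$, which is allowed because $\epsilon\le\epsilon_0\le c$. Then use Lemma 3(c) with a single copy. Together, they give the first rate of Theorem 2 as a lower bound for every language.

If outputs must lie in $\mathcal H$, then $\mathfrak D_0$ is forcing for every $n$, because $g_s$ violates $\Lambda_s$. Use (a) with $n=\lfloor1/(8\epsilon)\rfloor$. With a single copy, use (c) and, when $q\ge2500$, use (b) with $n=q$. The largest of these bounds is of the order of the second rate. This proves the claim about proper learners.

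### B.3 A gadget for languages without finite duality

Let $k(\Gamma)=\infty$. We construct gadgets of bounded width and arbitrary length that are forcing for *all* outputs. The three parts of Lemma 3 then give the second rate as above, with $n=\lfloor1/(8w\epsilon)\rfloor$ in (a).

Call two points of a set of requirements and pins *adjacent* if they occur in a common requirement. We use the following result [11, Thm. 2.5, Lemma 4.2, Cor. 4.3]: *minimal unsatisfiable sets have bounded size if and only if their adjacency graphs have bounded diameter.* The construction below adapts the quotient structure of [11, Sec. 4].

The domain consists of the triples $(t,a,b)\in\{0,\dots,n\}\times\mathcal Y^2$. The triples $(0,a,b)$, $(n,b,a)$, and $(t,a,a)$ are all identified with the anchor $\bar a$. For $s\in[n]$, let

$$
g_s(t,a,b)=\begin{cases}a,&t<s,\\ b,&t\ge s.\end{cases}
$$

These functions respect the identifications and are anchored. The indices $s$ for which $g_s$ gives a fixed label to a fixed point form an initial or final segment of $[n]$. Two such segments produce at most three patterns, so the dimension is at most one.

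Layer $\Lambda_t$ contains all requirements

$$
\big(R,(t_1,a_1,b_1),\dots,(t_{r'},a_{r'},b_{r'})\big),\qquad R\in\Gamma,\quad (a_i)\in R,\quad(b_i)\in R,\quad t_i\in\{t-1,t\}.
$$

Its size is at most $w=|\Gamma|2^r|\mathcal Y|^{2r}$. On such a requirement, $g_s$ yields $(a_i)$ if $t<s$ and $(b_i)$ if $t>s$. So this is a gadget.

We claim that no anchored $g$ satisfies all layers. Suppose one does. By the quoted result, some minimal unsatisfiable set $\mathcal O$ has two members $z,z'$ whose points are at distance at least $n$ from each other. Let $f$ satisfy $\mathcal O\setminus\{z'\}$ and let $f'$ satisfy $\mathcal O\setminus\{z\}$. Let $\tau(x)$ be the distance from $x$ to the points of $z$, truncated at $n$. Define

$$
\phi(x)=g\big(\tau(x),f(x),f'(x)\big).
$$

We check that $\phi$ satisfies every member of $\mathcal O$.

- It equals $f$ on the points of $z$ and $f'$ on those of $z'$, so it satisfies both.
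- Any other pin, say with label $a$ at $x$, has $f(x)=f'(x)=a$. Hence $\phi(x)=g(\bar a)=a$.
- Any other requirement is satisfied by both $f$ and $f'$, and $\tau$ varies by at most one on its points. Its image lies in a layer, which $g$ satisfies.

This contradicts the unsatisfiability of $\mathcal O$ and proves the claim.

Finally, let $\mathfrak D_0$ be uniform on the correctly labeled anchors. For $\epsilon_0<1/|\mathcal Y|$, every near-optimal output is anchored and hence violates a layer in each copy. So $\mathfrak D_0$ is forcing. ∎

## C Proof of Proposition 1

Let $D=\lfloor\min\{K/4,\log_2(1/(40\epsilon))\}\rfloor\ge1$. On the points $0,\dots,2^D$, let $g_s(x)=0$ for $x<s$ and $g_s(x)=K$ for $x\ge s$, where $s\in[2^D]$. Glue $d$ copies along the two endpoints and form the product class, as in Appendix B.1. Let $\mathfrak D_0$ be uniform on the two correctly labeled endpoints. A successful output must equal $0$ and $K$ there.

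The dyadic intervals of each copy form a binary tree of depth $D$. Identify a node with the requirement on its two endpoints. Then $g_s$ violates exactly the nodes on the path from the root to the leaf $[s-1,s]$.

Draw $\mathbf s$ uniformly. Let $\mathfrak D_1$ give mass $p=10\epsilon/(dD)$ to each node off the $d$ hidden paths. Put the rest on a requirement that compares a point with itself. Even if every non-root node had mass $p$, this remainder would be at least $1-d2^{D+1}p\ge1/2$.

**The hidden half cannot be identified.** Fix one copy and the hidden leaves of the others. Let $P_s$ be the law of a sample when the hidden leaf of this copy is $s$. Let $P_0$ be the law that gives mass $p$ to all its non-root nodes. If the paths to $s$ and $s'$ share $\ell$ non-root nodes, then

$$
\mathbb E_{P_0}\Big[\frac{dP_s}{dP_0}\frac{dP_{s'}}{dP_0}\Big]\le1+p\ell+2D^2p^2\le e^{p(\ell+1)},
$$

where we used $2D^2p\le1$.

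For independent uniform leaves in the same half of the tree, $\ell-1$ is dominated by a variable $G$ with $\Pr[G=j]=2^{-j-1}$, $j\ge0$. If $Np\le1/100$, the mixture of the laws $P_s^N$ over either half therefore satisfies

$$
1+\chi^2\big(\,\cdot\,\Vert P_0^N\big)\le \frac{e^{0.02}}{2-e^{0.01}}<1.04 .
$$

Both mixtures are within $0.1$ of $P_0^N$ in total variation. Any guess of the half containing $s$ is thus wrong with probability at least $0.4$.

**A wrong guess costs $D$ nodes.** In each copy, let $T$ be the set of nodes that the output violates together with all their ancestors. Guess the half containing the first leaf in $T$, or the left half if $T$ has no leaf. Suppose the output is correct at the endpoints, so that $T$ contains the root, and suppose the guess is wrong.

If $T$ contains a leaf, the path to the first one has $D$ violated nodes off the hidden path. Otherwise, the $|T|+1$ children just outside $T$ are satisfied and partition the root interval. Hence $|T|\ge K-1\ge2D+1$, and again at least $D$ violated nodes are off the hidden path.

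The expected fraction of wrong guesses is at least $0.4$. So more than $d/5$ guesses are wrong with probability at least $1/4$. In that case, the output either errs at an endpoint or has $V_1>dDp/5=2\epsilon$. Success therefore requires $N>1/(100p)=dD/(1000\epsilon)$. ∎

## D Proof of Theorem 3

### D.1 Shared samples

The class has finite dimension. By Theorem 1 and (2), it suffices to show that $k(\mathcal H,\Gamma)=\infty$. We use the following form of the Borsuk–Ulam theorem [18, Thm. 2.1.1]: *if four closed sets cover the unit sphere of $\mathbb R^4$, one of them contains two antipodal points.*

Take a finite $\alpha$-net of the sphere in angular distance. Let $\mathcal O$ require $\phi(x)\ne\phi(x')$ for all net points with $\angle(x,-x')\le2\alpha$. For any labeling of the net, the closed $\alpha$-neighborhoods of the four label classes cover the sphere. One of them contains an antipodal pair, which produces a violated requirement. So $\mathcal O$ is unsatisfiable.

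A uniformly random hemisphere violates a given requirement of $\mathcal O$ with probability $\angle(x,-x')/\pi\le2\alpha/\pi$. Any fewer than $\pi/(2\alpha)$ requirements are therefore satisfiable in $\mathcal H$. Letting $\alpha\to0$ gives $k(\mathcal H,\Gamma)=\infty$.

### D.2 Independent samples

Run steps 1 and 2 of Algorithm 1 with $\eta=\epsilon_0/8$. Split the rows into two halves $S,S'$ of $n$ rows each. For each ball $\mathcal G$, let $h$ and $h'$ be selected in $\mathcal G$ on $S$ and $S'$, when they exist. Let $\phi^{\mathcal G}$ take its first bit from $h$ and its second from $h'$. Return $\phi^{\mathcal G}$ for the ball chosen in step 2, where both exist.

**Near-optimality.** The output equals $\hat h$ wherever $h$ and $h'$ both do. As in Appendix A.2, its risk is at most $P^\star+2\eta+6\eta=P^\star+\epsilon_0$ with probability $1-\delta/2$.

**Feasibility.** Condition on the objective sample and fix a ball. Let $\nu=\sum_j\mathfrak D_j$, and let $v(z)$ be the probability that $h$ exists and violates $z$. The predictor $\phi^{\mathcal G}$ violates a requirement exactly when both $h$ and $h'$ do. Counting zero when either is undefined,

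$$
\mathbb E\sum_jV_j(\phi^{\mathcal G})=\int v^2\,d\nu=\int_0^12t\,\nu(Z_t)\,dt,\qquad Z_t=\{v>t\}. \tag{6}
$$

Fix $t$ and let $u=n\,\nu(Z_t)$. Let $W$ be the set of sampled entries that lie in $Z_t$ and are violated by $h$, with $W=\emptyset$ if $h$ does not exist. All of them belong to $S'$, so

$$
\mathbb E|W|=n\int_{Z_t}v\,d\nu\ge tu .
$$

Since all entries are independent, we may generate $S$ and $S'$ as follows. Draw two requirements for each of the $nq$ positions, and assign one to each half by an independent fair coin. Condition on the draws, and let $m$ of them lie in $Z_t$. By (1), $W$ takes at most $(2+m)^C$ values. Each value $w$ has probability at most $2^{-|w|}$, because all its elements must be assigned to $S'$.

As in (5), the conditional mean of $|W|$ is at most $C\log_2(2+m)$. Since $\mathbb Em=2u$, Jensen's inequality gives

$$
tu\le C\log_2(2+2u).
$$

For $u\ge1$, the right-hand side is $O(u^{1/3})$. Hence $u\le C't^{-3/2}$ for an absolute constant $C'$, and (6) is at most $4C'/n$.

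The number $n_B$ of balls is bounded in terms of $\epsilon_0$ alone. By Markov's inequality and a union bound over the balls, $n\ge8C'n_B/(\epsilon\delta)$ ensures $\sum_jV_j\le\epsilon$ with probability $1-\delta/2$. This sample size does not depend on $q$. ∎
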